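# On Approximating Optimal Tree Ensembles in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority vote of $\ell$ decision trees with $S$ cuts in total can be simulated by one tree with $O(S^\ell)$ cuts. If the number $d$ of features is fixed, a smallest single tree for a training data set can be computed in polynomial time. We ask how much of the remaining gap between $S^\ell$ and $S$ a polynomial-time algorithm can close by outputting several trees. For every fixed $\ell\ge2$ and $\varepsilon\in(0,1]$, the answer changes from almost nothing to almost everything at $2^{\Theta(d)}$ trees. First, we compute in polynomial time an ensemble with $O(S^{1+\varepsilon})$ cuts and at most $8(9/\varepsilon)^{2d}\ell$ trees, a number independent of the number of examples. Second, we show that there is a $c>1$ such that, for every sufficiently large fixed $d$, finding an ensemble with $O(S^{\ell-\varepsilon})$ cuts and at most $c^d$ trees is NP-hard. This holds for every rule of aggregating the votes. Thus, in the worst case, computing one optimal tree is essentially the best polynomial-time approximation of an optimal ensemble of $\ell$ trees.

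## 1 Introduction

One reason to prefer a tree ensemble to a decision tree is that it can classify the same data with far fewer cuts. Komusiewicz, Kunz, Sommer, and Sorge [10] quantified this advantage. Building on Vidal and Schiffer [18], they showed that $\ell$ trees of size $s$ can be replaced by one tree of size $(s+1)^\ell-1$, and that an exponent linear in $\ell$ is necessary. They also introduced the problem of computing a smallest ensemble of $\ell$ trees that classifies a training data set. The exact algorithms for this problem and its relatives take time exponential in the solution size or in the number $n$ of examples [10, 13, 17].

We study whether the advantage of ensembles can be *realized in polynomial time*. If the number $d$ of features is unbounded, then already single trees are hard to approximate [1, 9], so hardness in that setting says little about ensembles. We therefore fix $d$. A smallest single tree can then be computed in polynomial time [8]. If the best ensemble of $\ell$ trees has $S$ cuts, this tree has $O(S^\ell)$ cuts (Proposition 3.1). It is natural to expect that an algorithm that may output $\ell$ trees, or $100\ell$ trees, can do much better. We are not aware of earlier work on this question.

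The closest positive results come from boosting. Under every weighting of the examples, a constant classifier or one of the $\ell$ optimal trees has advantage $\Omega(1/\ell)$. Boosting with optimal trees as weak learners thus yields $O(\ell^2\log n)$ trees of size at most $S$ each [7]. If majority voting is replaced by a general aggregation rule, then $O(\ell\log n)$ trees suffice [2]. In both cases the number of trees grows with the data.

Our first result removes this growth. We compute an ensemble with $O(S^{1+\varepsilon})$ cuts and at most $8(9/\varepsilon)^{2d}\ell$ trees (Theorem 4.1). The algorithm solves a linear program over boxes, similar to the one in LP boosting [5]. It then splits the solution into a constant number of real-valued trees and rounds each of them separately. The splitting uses the slab technique known from range searching and from Klee's measure problem [14].

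Our main result is that fewer trees give essentially no improvement over a single tree. There is a $c>1$ such that, in every sufficiently large fixed dimension $d$, achieving $O(S^{\ell-\varepsilon})$ cuts with $c^d$ trees is NP-hard (Theorem 5.1). This is tight in two ways. The exponent $\ell$ is attained by a single tree, and by Theorem 4.1 the number of trees in the lower bound can grow only exponentially with $d$.

In the reduction, a tree with fewer than $S^{\ell-\varepsilon}$ cuts behaves like a player who sees all but one of $\ell$ questions. We show that a variant of Feige's multi-prover system [6] is sound against such players. To keep the dimension logarithmic in the number of trees, we combine Nisan–Wigderson designs [12] with the multiparty discrepancy bound of Babai, Nisan, and Szegedy [4].

Section 6 covers the minimax objective, other aggregation rules, and an unrestricted number of trees. Section 7 lists open questions.

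## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify the classes blue and red with $+1$ and $-1$. A *training data set* $(E,\lambda)$ consists of a set $E\subseteq\mathbb R^d$ of $n$ examples and a labeling $\lambda\colon E\to\{\pm1\}$. We assume that both classes occur.

A *decision tree* $T$ is a binary tree whose inner nodes, the *cuts*, test conditions $x[i]\le h$, and whose leaves carry classes. Its *size* is its number of cuts, and it is *trivial* if its size is zero. We write $T(x)$ for the class assigned to $x$. The points that reach a given leaf form a *box*, that is, a product of possibly unbounded intervals $(p,p']$.

A *tree ensemble* $\mathcal T$ is a multiset of decision trees. Its *overall size* is the sum of their sizes. It *classifies* $(E,\lambda)$ if $\sum_{T\in\mathcal T}T(e)\ge0$ holds exactly for the blue examples $e$. As in [10], ties go to blue. We consider the optimization version of the problem from [10].

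> **Minimum Tree Ensemble Size (MTES)**
> *Instance:* A training data set $(E,\lambda)$ and a number $\ell$ in unary.
> *Task:* Find an ensemble of $\ell$ trees of minimum overall size that classifies $(E,\lambda)$.

We denote the minimum by $\mathrm{opt}_\ell$. Adding a trivial tree changes no prediction if we choose it blue for even $\ell$ and red for odd $\ell$. Hence it does not matter whether we ask for exactly or at most $\ell$ trees.

The lower bound uses three known results. An instance of **Label Cover** is a bipartite graph $G$ with sides $V_0,V_1$ and a map $\pi_f\colon\Lambda_0\to\Lambda_1$ for each edge $f$. Here $\Lambda_0$ and $\Lambda_1$ are disjoint label sets of sizes 7 and 2. Labels $a_0\in\Lambda_0$ and $a_1\in\Lambda_1$ for the endpoints of $f$ *satisfy* $f$ if $\pi_f(a_0)=a_1$. In the *$h$-fold game*, $h$ edges are drawn independently and uniformly. One player sees and labels their endpoints in $V_0$, and the other does so for $V_1$. They win if all $h$ edges are satisfied.

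**Fact 2.1** (PCP theorem and parallel repetition [3, 15]). *There is a $\rho<1$ for which it is NP-hard to distinguish* yes-instances*, in which some labeling of the vertices satisfies all edges, from* no-instances*, in which for every $h$ the $h$-fold game can be won with probability at most $\rho^h$.*

**Fact 2.2** (discrepancy of the generalized inner product [4]). *For all $w\ge2$ and $\theta>0$ there are a finite set $\Gamma$ and a function $\chi\colon\Gamma^w\to\{\pm1\}$ with the following property. If $Y\subseteq\Gamma^w$ is an intersection of sets, each of which is independent of at least one coordinate, then $|\mathbb E[\chi\cdot\mathbf 1_Y]|\le\theta$ under the uniform distribution.*

**Fact 2.3** (Loomis–Whitney inequality [11]). *Let $Z$ have density $\mu$ in a product of $r\ge2$ finite sets. If the projection of $Z$ that forgets coordinate $j$ has density $\mu_j$, then $\mu^{r-1}\le\prod_j\mu_j$.*

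## 3 Single Trees as Approximate Ensembles

Our baseline combines two known results.

**Proposition 3.1.** *For fixed $d$, one can compute in polynomial time a decision tree that classifies $(E,\lambda)$ and has size less than $(\mathrm{opt}_\ell+1)^\ell$ for every $\ell$.*

*Proof.* A smallest tree can be computed in $O(n^{2d+1}d)$ time [8]. Data classified by $\ell$ trees of size at most $s$ is classified by one tree of size at most $(s+1)^\ell-1$ [10]. Take $s=\mathrm{opt}_\ell$. ∎

## 4 The Box-Rounding Algorithm

In this section we show that a constant factor more trees suffice to get close to the optimal size.

**Theorem 4.1.** *Fix $d$ and $\varepsilon\in(0,1]$. Given $(E,\lambda)$ and $\ell$, one can compute in polynomial time an ensemble that classifies $(E,\lambda)$, has at most $8(9/\varepsilon)^{2d}\ell$ trees, and has overall size $O(\mathrm{opt}_\ell^{1+\varepsilon})$. The hidden constant depends only on $d$ and $\varepsilon$.*

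We first relax ensembles to families of boxes $B$ with real weights $\alpha_B$. Such a family has the *function* $F=\sum_B\alpha_B\mathbf 1_B$ and the *total weight* $\sum_B|\alpha_B|$. Its *load* at a point $x$ is $\sum_{B\ni x}|\alpha_B|$.

**Lemma 4.2.** *For fixed $d$, one can compute in polynomial time a family of total weight at most $3\,\mathrm{opt}_\ell$ and load at most $2\ell$ everywhere such that $\lambda(e)F(e)\ge1$ for all $e\in E$.*

*Proof.* Consider the $n^{O(d)}$ boxes whose endpoints are coordinates of examples or $\pm\infty$. Minimizing the total weight subject to the other two conditions is a linear program of polynomial size, because the load is constant on each cell of the resulting grid.

To bound its value, take an optimal ensemble. If $\ell$ is even, add a trivial blue tree. Then delete pairs of trivial trees with opposite classes. Since both classes occur, the remaining trivial trees do not outnumber the nontrivial ones. Thus there are at most $2\,\mathrm{opt}_\ell$ trees and at most $3\,\mathrm{opt}_\ell$ leaves. Move each threshold down to the nearest example coordinate or to $-\infty$, and weight the box of each leaf by its class. The load is at most $\ell+1$. The number of trees is odd, so $\lambda(e)F(e)\ge1$. ∎

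Rounding the weights one by one could cause a large error, since a point may lie in many boxes. We therefore first reorganize the family into few trees. A *real tree* $F'$ is a decision tree with real leaf labels, and $\|F'\|$ is the sum of their absolute values. Let $\mathrm{bd}(B)\le d$ be the number of dimensions in which the box $B$ is bounded on both sides.

**Lemma 4.3.** *Let $b\ge2$ and $r\ge0$ be integers, let $\zeta>0$, and let $M=\binom{d+r}{d}$. For every family of boxes in $\mathbb R^d$ of total weight at most $\zeta b^r$ there are real trees $F_1,\dots,F_M$ such that, for all $x$ and $i$,*

1. *$|F(x)-\sum_jF_j(x)|\le\zeta M$,*
2. *$|F_i(x)|$ is at most the load at $x$, and*
3. *$\|F_i\|\le(2b)^d\sum_B2^{\mathrm{bd}(B)}|\alpha_B|$.*

*They can be computed in $(4b)^{d+r}\cdot\mathrm{poly}$ time.*

*Proof.* We use induction on $d+r$. If $r=0$, take $F_1=0$. If $d=0$, then $F$ is constant and we take $F_1=F$.

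Otherwise, let each box $B$ put weight $|\alpha_B|$ on each finite endpoint of its last interval. Scan the last axis from left to right. Place a breakpoint as soon as the weight seen since the previous breakpoint exceeds $\zeta b^{r-1}$. This divides $\mathbb R^d$ into at most $2b$ slabs, each with endpoint weight at most $\zeta b^{r-1}$ in its interior. In each slab we treat two kinds of boxes.

- Boxes that span the slab do not depend on the last coordinate there. We apply induction to them with parameters $(d-1,r)$.
- All other boxes that meet the slab have an endpoint in its interior. We replace their last-dimension endpoints that are not in the interior by $\pm\infty$, which changes nothing inside the slab. Then we apply induction with parameters $(d,r-1)$.

This gives $\binom{d-1+r}{d-1}+\binom{d+r-1}{d}=M$ real trees per slab, listed with those of the first kind first. The tree $F_i$ determines the slab and then runs the $i$th tree of that slab.

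Properties 1 and 2 follow slab by slab. For Property 3, a box is of the first kind in at most $2b$ slabs, which is covered by the step from $(2b)^{d-1}$ to $(2b)^d$. It is of the second kind in at most two slabs, and if there are two, then $\mathrm{bd}$ drops by one in both. Finally, the recursion has depth at most $d+r$ and branches at most $4b$ ways. ∎

*Proof of Theorem 4.1.* Compute the family from Lemma 4.2, and let $W\ge1$ be its total weight. Apply Lemma 4.3 with
$$r=d\lceil1/\varepsilon\rceil,\qquad \zeta=1/(2M),\qquad b=\lceil(2MW)^{1/r}\rceil .$$
This takes polynomial time. Obtain $H_i$ from $2M\cdot F_i$ by rounding all labels toward zero. Then $|\sum_iH_i-2MF|<2M$, so $\lambda(e)\sum_iH_i(e)>0$ for all $e\in E$. Moreover, $|H_i|\le4M\ell$.

For each $i\in[M]$ and $h\in[4M\ell]$ we output two trees. The first votes blue exactly where $H_i\ge h$, and the second votes red exactly where $H_i\le-h$. The votes of all these trees sum to $2\sum_iH_i$. Hence they classify $(E,\lambda)$.

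A union of $z$ leaf boxes of $H_i$ is recognized by a tree of size at most $(2d+1)z$: keep only the $z-1$ cuts that have a chosen leaf on both sides, and then isolate each chosen box with $2d$ cuts. A leaf with label $v$ is chosen $|v|$ times. Thus the ensemble has
$$8M^2\ell\ \text{ trees and overall size at most }\ (2d+1)\sum_i\|H_i\|\le2(2d+1)M^2(4b)^dW. \tag{1}$$
The theorem follows from $M\le(e(1+\lceil1/\varepsilon\rceil))^d\le(9/\varepsilon)^d$ and $b^d=O(W^\varepsilon)$. ∎

## 5 Tight Inapproximability

We now show that the baseline cannot be improved with few trees.

**Theorem 5.1.** *For every $\ell\ge2$ and $\varepsilon\in(0,1]$ there is a $c>1$ such that the following holds for every sufficiently large fixed $d$. Given a training data set in $\mathbb R^d$ and an integer $S$, it is NP-hard to distinguish between these two cases:*

*(a) $\mathrm{opt}_\ell\le S$.*

*(b) For any collection of at most $c^d$ trees, each of size at most $S^{\ell-\varepsilon}$, there are a blue example $e$ and a red example $e'$ such that $T(e)=T(e')$ for every tree $T$ of the collection.*

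We first build a game for $\ell$ players and then encode it as a training data set.

### 5.1 A Game with Hidden Questions

Fix a Label Cover instance $G$ and an integer $t$. A *slot* is a pair $(I,h)$ with $\emptyset\ne I\subseteq[\ell]$ and $h\in[t]$. Let $P_i$ be the set of slots $(I,h)$ with $i\in I$.

A *scenario* consists of an edge $f_\sigma$ for each slot $\sigma$ and a *side vector* $z_i\in\{0,1\}^{P_i}$ for each player $i\in[\ell]$. The *question* $u_i$ of player $i$ lists, for each $\sigma\in P_i$, the endpoint of $f_\sigma$ in $V_{z_i(\sigma)}$. An *answer* of player $i$ is a map $a\colon P_i\to\Lambda_0\cup\Lambda_1$. The set $\mathcal A$ of all answers of all players has size $\ell\cdot9^{2^{\ell-1}t}$, which does not depend on $G$.

The following notions refer to a given scenario.

- An answer $a$ of player $i$ is *valid* if $a(\sigma)\in\Lambda_{z_i(\sigma)}$ for all $\sigma\in P_i$.
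- We put $\bar a(\sigma)=\pi_{f_\sigma}(a(\sigma))$ if $a(\sigma)\in\Lambda_0$, and $\bar a(\sigma)=a(\sigma)$ otherwise.
- For $\beta\in\Lambda_1^t$, the *$I$-group* with index $(I,\beta)$ consists of the valid answers $a$ of players in $I$ with $\bar a(I,h)=\beta_h$ for all $h$. Groups with different indices count as different.

A valid answer of player $i$ lies in exactly one $I$-group for each $I\ni i$. In a no-instance, players who each miss one question can rarely agree on a group.

**Lemma 5.2.** *There is a $\gamma>0$, depending only on $\ell$, with the following property. Let $G$ be a no-instance and $\emptyset\ne I\subseteq[\ell]$. For each $j\in I$, let $L_j$ be a set of at most $K$ answers that is a function of the questions other than $u_j$. In a uniformly random scenario, the probability that some $I$-group intersects all these sets is at most $K^\ell2^{-\gamma t}$.*

*Proof.* By a union bound over positions in the sets, we may assume that $L_j=\{a_j\}$. Let $\eta$ be the probability that all $a_j$ lie in a common $I$-group, and let $r=|I|$. If $I=\{j\}$, then $a_j$ is independent of $z_j$. It is therefore a valid answer of player $j$ with probability at most $2^{-t}$. Now let $r\ge2$.

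Fix the edges and the side vectors of the players outside $I$. Let $Z_\beta$ be the set of tuples $(z_i)_{i\in I}$ for which all $a_j$ lie in the group $(I,\beta)$, and let $\mu_\beta$ be its density. Changing $z_j$ does not change $a_j$, and $a_j$ determines $\beta$. Hence, for each $j$, the projections of the sets $Z_\beta$ that forget $z_j$ are pairwise disjoint. By Fact 2.3 and the AM–GM inequality, $\mu_\beta^{(r-1)/r}$ is at most the average density of the $r$ projections of $Z_\beta$. Thus $\sum_\beta\mu_\beta^{(r-1)/r}\le1$, and Hölder's inequality gives
$$\Big(\sum_\beta\mu_\beta\Big)^{r+1}\le\Big(\sum_\beta\mu_\beta^{(r-1)/r}\Big)^{r}\sum_\beta\mu_\beta^2\le\sum_\beta\mu_\beta^2 .$$

Draw a scenario $\omega$, and obtain $\omega'$ by redrawing the side vectors of the players in $I$. Call it a *collision* if, for some $\beta$, all $a_j$ lie in the group $(I,\beta)$ in both scenarios. By Jensen's inequality, a collision has probability $\mathbb E\sum_\beta\mu_\beta^2\ge\eta^{r+1}$.

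For an upper bound, let $Q$ be the set of slots $(I,h)$ in which all players of $I$ have side 0 in $\omega$ and side 1 in $\omega'$. Fix all side vectors and all edges outside $Q$. The questions in $\omega$ now depend only on the $V_0$-endpoints of the edges in $Q$. Those in $\omega'$ depend only on the $V_1$-endpoints. For a fixed $j\in I$, the restrictions of $a_j$ to $Q$ in $\omega$ and $\omega'$ are therefore strategies for the $|Q|$-fold game. (They use arbitrary labels if $a_j$ is not a valid answer of a player in $I$.) They win whenever there is a collision. Hence
$$\eta^{r+1}\le\mathbb E\,\rho^{|Q|}=\big(1-(1-\rho)4^{-r}\big)^t,$$
which proves the lemma. ∎

Next we connect the game to majority voting. A tuple $(a_1,\dots,a_\ell)$ with one answer per player is *consistent* if, for each nonempty $I$, the answers $a_i$ with $i\in I$ lie in a common $I$-group. A *ballot* is a map $y\colon\mathcal A\to\{\pm1\}$. It is *blue* if $\sum_iy(a_i)\ge0$ for all consistent tuples, and *red* if this sum is negative for all consistent tuples. A *selector* $\phi$ assigns to each $I$-group, for every $I$, a player in $I$.

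**Lemma 5.3.** *Fix a scenario. One can associate with each selector $\phi$ two ballots $y_\phi$ and $y'_\phi$, one blue and one red, such that for each answer $a$:*

1. *$y_\phi(a)$ depends only on the values of $\phi$ on the groups containing $a$.*
2. *If $y_\phi(a)\ne y'_\phi(a)$, then every player equals $\phi(\kappa)$ for some group $\kappa\ni a$.*

*Proof.* Let $a$ be a valid answer of player $i$. Start with $I=[\ell]$. While $i\in I$, remove from $I$ the player $\phi(\kappa)$, where $\kappa$ is the $I$-group of $a$. The *rank* of $a$ is the number of removals. In a consistent tuple, all answers whose players are still in $I$ share their $I$-group. They thus follow the same sequence of removals, so their ranks are $1,\dots,\ell$ in some order.

Put $y_\phi(a)=(-1)^{\mathrm{rank}(a)}$ for valid $a$ and $y_\phi(a)=1$ otherwise. Obtain $y'_\phi$ by flipping the answers of rank $\ell$. On each consistent tuple, the two ballots sum to $-1$ and $1$ if $\ell$ is odd, and to $0$ and $-2$ if $\ell$ is even. Properties 1 and 2 hold by the definition of rank. ∎

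### 5.2 The Reduction

*Proof of Theorem 5.1.* We reduce from Label Cover. For each integer $w\ge2$ we prove hardness against $k=2^w$ trees in dimension $d=\ell+qw$, where $q$ depends only on $\ell$ and $\varepsilon$. After padding with constant dimensions, this gives the theorem with $c=2^{1/(2q)}$.

*Construction:* Put $R=\lceil4\ell/\varepsilon\rceil$ and $C=R\ell$. Let $t=c_1w$, where the integer $c_1=c_1(\ell,\varepsilon)$ is chosen in Step 2 below. Then $|\mathcal A|\le2^{c_2w}$ for an integer $c_2=c_2(\ell,\varepsilon)$. Put $q=2^{2C(c_2+1)}$.

There is one *question dimension* for each player, and there are $qw$ *share dimensions*, indexed by $[w]\times[q]$. A fraction of at most $2^wq^{-w/(2C)}=2^{-c_2w}$ of the strings in $[q]^w$ agree with a given string in $w/(2C)$ or more positions. We can therefore greedily assign strings to the answers such that any two agree in fewer than $w/(2C)$ positions. View the string of $a$ as a set $D_a$ of $w$ share dimensions. No $D_a$ contains another. Any $2C$ of these sets have a union of size at least $2Cw-\binom{2C}{2}\frac w{2C}>Cw$. Hence:

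> **(D)** A set of fewer than $Cw$ share dimensions contains fewer than $2C$ of the sets $D_a$.

Take $\Gamma$ and $\chi$ from Fact 2.2 for a constant $\theta=\theta(\ell,\varepsilon,w)>0$ that is small enough for Steps 3 and 4. A vector $x\in\Gamma^{qw}$ encodes the ballot $y_x(a)=\chi(x|_{D_a})$. Say that $Y\subseteq\Gamma^{qw}$ *hides* $a$ if $Y$ is an intersection of sets, each of which is independent of some coordinate in $D_a$. Fixing the coordinates outside $D_a$ and applying Fact 2.2 gives, for uniform $x$:

> **(H)** If $Y$ hides $a$, then $\big|\Pr[x\in Y,\ y_x(a)=v]-\tfrac12\Pr[x\in Y]\big|\le\theta$ for both $v\in\{\pm1\}$.

The *symbols* of question dimension $i$ are the elements of $(V_0\cup V_1)^{P_i}$. The symbols of a share dimension are the elements of $\Gamma$. A *word* $(u,x)$ has one symbol in each dimension. It is blue (red) if $y_x$ is blue (red) in some scenario with questions $u$.

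Let $m$ be the least integer that exceeds $2k3^d$ and the number of symbols of every dimension. Give question dimensions *cost* $Rw$ and share dimensions cost 1. Along the axis of each dimension, write its list of symbols $m^{\text{cost}}$ times at consecutive integers. We call each repetition a *period*. Every point of the resulting grid spells a word. The examples are the points that spell a blue or red word, labeled accordingly. Finally, put $S=m^{(R+3)w}$. All exponents are constant, so the construction takes polynomial time.

The first part of the correctness proof shows that, for a yes-instance, no word is both blue and red. If such a word does occur, we instead output $k+2$ examples with alternating classes on an axis, and $S=1$. This instance satisfies (b).

*Intuition:* In a yes-instance, tree $i$ reads question $u_i$, chooses an answer, and votes as the ballot prescribes. The periods make each tested dimension multiply the size of a tree. A tree of size $S^{\ell-\varepsilon}$ therefore misses a question and learns only a few entries of the ballot. In a no-instance, Lemma 5.2 suggests that each $I$-group has a player $j\in I$ such that no tree missing $u_j$ looks at the group. Selecting these players gives two ballots that the trees cannot tell apart. Since the trees are adaptive, we choose the selector while they run, by an adversary argument in the spirit of simulation theorems [16].

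*Correctness for yes-instances:* Fix a labeling that satisfies all edges of $G$. Tree $i$ determines the exact coordinate in question dimension $i$, and thus $u_i$. Let $a_i$ be the answer that the labeling gives to $u_i$. The tree then determines the coordinates in $D_{a_i}$ and votes $y_x(a_i)$. The tuple $(a_1,\dots,a_\ell)$ is consistent in every scenario with questions $u$. Hence the ensemble predicts blue on blue words and red on red words. Its overall size is at most $\ell\cdot m^{Rw+1}\cdot m^{2w}\le S$.

*Correctness for no-instances:* Consider $k$ trees of size at most $S^{\ell-\varepsilon}$. Since $(R+3)(\ell-\varepsilon)\le C-1$, they have at most $2km^{(C-1)w}$ leaves in total. We find the two examples for (b) in four steps.

*Step 1: Restricting to one period.* Choose a period in each dimension independently and uniformly. A leaf *splits* a period if its interval in that dimension contains some but not all points of the period. It splits at most two periods per dimension. Consider the event that some leaf splits the chosen periods in a set of dimensions of total cost at least $Cw$. Its probability is at most
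$$2km^{(C-1)w}\sum_{J\subseteq[d]}2^{|J|}m^{-Cw}=2k3^dm^{-w}<1 .$$
Fix periods for which it does not occur. Each word is now spelled by exactly one point. Delete the nodes that no such point reaches, and bypass inner nodes that are left with one child. If a root–leaf path still tests a dimension, then its leaf splits the chosen period. Hence every path omits at least one question dimension and tests fewer than $Cw$ share dimensions.

A path *reads* the answer $a$ if it tests all dimensions of $D_a$. It reads $a$ *after* $J$ if $J$ is the set of share dimensions tested strictly before the node at which $D_a$ is completed. By (D), a path reads fewer than $2C$ answers. For fixed $u$, whether a given tree reads $a$ after $J$ on $(u,x)$ depends only on $x|_J$.

Let $L_j(u,x)$ be the set of answers read by those of the $k$ paths of $(u,x)$ that omit question dimension $j$. This set does not depend on $u_j$ and has size at most $K=2Ck$.

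*Step 2: Choosing a scenario.* Consider a scenario with questions $u$, an $I$-group $\kappa$, and a set $J$ of share dimensions. Let $p_j(\kappa,J,x)$ be the probability that $L_j(u,x')$ intersects $\kappa$, where $x'$ equals $x$ on $J$ and is uniform elsewhere. Let $\psi(\kappa,J,x)$ be the least $j\in I$ that minimizes this probability. It depends on $x$ only through $x|_J$.

Call $x$ *bad* for a pair $(T,T')$ of possibly equal trees if there are a group $\kappa$ and a set $J$ such that, on $(u,x)$,

- $T$ reads an answer of $\kappa$ after $J$, and
- $T'$ reads an answer of $\kappa$ and omits question dimension $\psi(\kappa,J,x)$.

We claim that some scenario satisfies
$$\sum_{T,T'}\Pr_x[x\text{ is bad for }(T,T')]\le2^{-4C-2}. \tag{2}$$

Fix $T$, $T'$, and $I$, and let both the scenario and $x$ be uniform. Below, $a$ ranges over the valid answers of players in $I$, and $\kappa_a$ is the $I$-group of $a$. Let $Z_{a,J}$ indicate that $T$ reads $a$ after $J$ on $(u,x)$. Conditioning on $x|_J$ shows that an $I$-group makes $x$ bad for $(T,T')$ with probability at most
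$$\mathbb E\sum_{a,J}Z_{a,J}\min_{j\in I}p_j(\kappa_a,J,x). \tag{3}$$
We first bound the quantity $\Pi$ obtained from (3) by replacing the minimum by a product.

For a set $H$ of share dimensions, the *$H$-experiment* draws uniform vectors $x$ and $x^j$, $j\in I$, that are all equal on $H$ and independent elsewhere. For a fixed scenario, the term of $\Pi$ for $(a,J)$ is the probability in the $J$-experiment that $Z_{a,J}=1$ and each $L_j(u,x^j)$ intersects $\kappa_a$. This is at most the sum of the probabilities of the events
$$Z_{a,J}=1\ \text{ and }\ (u,x^j)\text{ reaches }v_j\text{ for all }j\in I. \tag{4}$$
Here each $v_j$ ranges over the leaves, in all $k$ trees, whose paths omit question dimension $j$ and read an answer of $\kappa_a$.

An event (4) depends on fewer than $(\ell+1)Cw$ share dimensions. A uniformly random set $H$ coincides with $J$ on these dimensions with probability at least $2^{-(\ell+1)Cw}$. At the price of a factor $2^{(\ell+1)Cw}$, we may therefore evaluate all events (4) in the $H$-experiment with uniformly random $H$.

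The distribution of the vectors now depends neither on $(a,J)$ nor on the scenario. At most $2Ck^\ell$ events (4) occur at once. If one occurs, then some $I$-group intersects all sets $L_j(u,x^j)$. Applying Lemma 5.2 for each fixed choice of the vectors gives
$$\Pi\le2^{(\ell+1)Cw}\cdot2Ck^\ell\cdot K^\ell2^{-\gamma t}=2^{O(w)-\gamma t}.$$
The hidden constant depends only on $\ell$ and $C$. In particular, it does not depend on $t$, $q$, or $\Gamma$.

Put $\eta=2^{-\gamma t/(\ell+1)}$. Numbers $p_j\in[0,1]$, $j\in I$, satisfy $\min_jp_j\le\eta+\eta^{-\ell}\prod_jp_j$. Thus (3) is at most $2C\eta+\eta^{-\ell}\Pi\le2^{O(w)}\eta$. Summing over $T$, $T'$, and $I$ shows that the left side of (2) has expectation at most $2^{O(w)}\eta$. For sufficiently large $c_1$, this proves the claim. We fix a scenario that satisfies (2).

*Step 3: Building a selector.* Given $x$, the following procedure builds a partial selector $\phi$ and *opens* some answers. It treats the trees one after the other, starting with $J=\emptyset$ for each tree.

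1. *Probe.* Record $\psi(\kappa,J,x)$ for all groups $\kappa$. Follow the path of $(u,x)$ until it tests a share dimension $g\notin J$, and record $g$. If it reaches a leaf first, record the class of the leaf and the question dimensions tested on the path, and go to the next tree.
2. *Open.* Treat the unopened answers $a$ with $D_a\subseteq J\cup\{g\}$ in a fixed order. Set $\phi(\kappa)=\psi(\kappa,J,x)$ for each group $\kappa\ni a$ on which $\phi$ is undefined. Now $y_\phi(a)$ is defined by Lemma 5.3. Mark $a$ as opened, and abort if $y_x(a)\ne y_\phi(a)$.
3. Add $g$ to $J$ and probe again.

A *transcript* $\tau$ is the record of an initial sequence of probes and openings without abort. It is *complete* if all trees have been treated. Let $X_\tau$ be the set of vectors that produce $\tau$, and let $O_\tau$ be the set of opened answers. A probe depends only on $x|_J$, and at that time all answers with $D_a\subseteq J$ are open. Opening $a$ depends only on $x|_{D_a}$. Therefore $X_\tau$ hides every answer outside $O_\tau$.

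The number of transcripts is at most a constant $N=N(\ell,\varepsilon,w)$. Neither $N$ nor the constants hidden in $O(\theta)$ below depend on $G$, $\theta$, or $\Gamma$. Define a measure on $\Gamma^{qw}$ by
$$\nu(Y)=\sum_{\tau\text{ complete}}2^{|O_\tau|}\Pr[x\in X_\tau\cap Y].$$
We claim that, if $Y$ hides all answers outside a set $A$, then
$$\nu(Y)\le2^{|A|}\Pr[x\in Y]+O(\theta),\qquad\text{and also}\qquad\nu(\Gamma^{qw})\ge1-O(\theta). \tag{5}$$

To see this, consider $\Phi(\tau)=2^{|O_\tau\setminus A|}\Pr[x\in X_\tau\cap Y]$, which equals $\Pr[x\in Y]$ for the empty transcript. A probe distributes $\Phi(\tau)$ among the extensions of $\tau$. Opening an answer in $A$ does not increase $\Phi$. Opening any other answer changes $\Phi$ by $O(\theta)$, by (H). Summing over all transcripts gives the first inequality. The second follows in the same way with $Y=\Gamma^{qw}$ and $A=\emptyset$.

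The outcomes of the probes are defined for every $x$ if we ignore aborts. Those in $T$ and $T'$ determine whether $x$ is bad for $(T,T')$. Fixing them gives a set that hides all answers except the fewer than $4C$ read by $T$ or $T'$. Thus the vectors that are bad for $(T,T')$ form a disjoint union of constantly many such sets.

By (2) and (5), the vectors that are bad for some pair have measure at most $1/4+O(\theta)$ under $\nu$. For small $\theta$, the other vectors have measure at least $1/2$. A complete transcript determines whether its vectors are bad. Hence there is a complete transcript $\tau$ such that $X_\tau$ contains no bad vector and
$$\Pr[x\in X_\tau]\ge2^{-|\mathcal A|}/(2N).$$

*Step 4: Finding the two examples.* Extend the partial selector of $\tau$ arbitrarily to a selector $\phi$. We show that $y_\phi$ and $y'_\phi$ agree on $O_\tau$.

Let $x\in X_\tau$ and $a\in O_\tau$. Some tree $T'$ reads $a$ on $(u,x)$, and its path omits some question dimension $j$. Suppose that $y_\phi(a)\ne y'_\phi(a)$. By Lemma 5.3, we have $\phi(\kappa)=j$ for some group $\kappa\ni a$. Since $a$ was opened, this value was set by the procedure. So $j=\psi(\kappa,J,x)$, where some tree $T$ reads an answer of $\kappa$ after $J$. Then $x$ is bad for $(T,T')$, a contradiction.

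Consequently, for all $x\in X_\tau$, the ballot $y_x$ agrees on $O_\tau$ with both $y_\phi$ and $y'_\phi$. Let $y$ be either of these two ballots. Impose the conditions $y_x(a)=y(a)$ for $a\notin O_\tau$ one at a time. Each condition defines a set that hides all other answers, so (H) applies every time. For small $\theta$ we obtain
$$\Pr[x\in X_\tau,\ y_x=y]\ge2^{-|\mathcal A|}\Pr[x\in X_\tau]-2\theta>0 .$$
Thus there are $x,x'\in X_\tau$ such that $(u,x)$ is blue and $(u,x')$ is red. The transcript records the vote of every tree, so each tree votes the same on the two corresponding examples. This proves (b). ∎

**Corollary 5.4.** *Let $\ell\ge2$ and $\varepsilon\in(0,1]$, and assume $\mathrm P\ne\mathrm{NP}$. There is a $c>1$ such that, for every sufficiently large fixed $d$, no polynomial-time algorithm always finds a classifying ensemble with at most $c^d$ trees and overall size $O(\mathrm{opt}_\ell^{\ell-\varepsilon})$.*

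*Proof.* Apply Theorem 5.1 with $\varepsilon/2$. If $S$ exceeds a suitable constant, then the output of such an algorithm has overall size at most $S^{\ell-\varepsilon/2}$ in case (a). This is impossible in case (b). For smaller $S$, exhaustive search decides (a) in polynomial time. ∎

## 6 Extensions

### 6.1 The Minimax Objective

Komusiewicz et al. [10] also minimize the size of the largest tree. The optimum $s$ of this variant satisfies $s\le\mathrm{opt}_\ell\le\ell s$. For fixed $\ell$, the bounds $O(s^\ell)$, $O(s^{1+\varepsilon})$, and $O(s^{\ell-\varepsilon})$ of Proposition 3.1, Theorem 4.1, and Corollary 5.4 therefore carry over.

### 6.2 Other Aggregation Rules

Case (b) of Theorem 5.1 provides two examples of different classes with identical votes. Corollary 5.4 thus remains true if the output may combine its trees by a weighted majority, or by any other function of their votes. The optimal ensemble that it is compared with still uses plain majority voting.

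### 6.3 An Unrestricted Number of Trees

If we minimize over $\ell$ as well, the approximation ratio becomes polylogarithmic.

**Proposition 6.1.** *Fix $d$ and let $S=\mathrm{opt}_\ell$. One can compute in polynomial time a classifying ensemble with $O(\ell\log^{2d}(2S))$ trees and overall size $O(S\log^{2d}(2S))$. In particular, $\mathrm{opt}=\min_\ell\mathrm{opt}_\ell$ can be approximated within a factor of $O(\log^{2d}(2\,\mathrm{opt}))$.*

*Proof.* In the proof of Theorem 4.1, take $b=2$ and the least $r$ with $2^r\ge2\binom{d+r}{d}W$. Then $r=O(\log(2W))$ and $M=O(\log^d(2W))$. The running time stays polynomial, and (1) gives the bounds. For the last statement, use $\ell=2n$. This suffices because $\mathrm{opt}\le n-1$ and, by the proof of Lemma 4.2, the minimum is attained with at most $2\,\mathrm{opt}$ trees. ∎

## 7 Outlook

We located the number of trees at which small ensembles become computable at $2^{\Theta(d)}$, but the bases in our two bounds are far apart. The constant $c$ is very close to 1, and the reduction needs a large dimension. It would be interesting to determine the best exponent achievable with exactly $\ell$ trees for $d=2$ or $d=3$.

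It is also open whether the ratio in Proposition 6.1 can be made constant. Finally, our algorithm assumes that all examples must be classified correctly. A natural next question is whether a constant number of trees also suffices to compete with ensembles that may misclassify some examples.
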